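# Seeking Nash Equilibrium with a Vanishing Dither: A Corrected Local Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zahedi, Khayatian, Arefi and Yin state that an extremum seeking scheme with self-adjusting dither amplitudes converges locally and exponentially to a Nash equilibrium (NE) of an $N$-player differential game. That statement is false, so it cannot be proved at full strength. Under its hypotheses, the initial states that converge exponentially to the NE form a null set. We give a short proof of a corrected theorem for the same scheme and the same games, which have a stable plant and a diagonally dominant NE. It assumes small design parameters, distinct dither frequencies, an initial state near the NE, and a restriction on the initial amplitudes. The state and payoffs then converge exponentially to constants, and we bound the distance from the limit to the NE. Suitable parameters and positive initial amplitudes make this distance arbitrarily small. The proof consists of one change of variables and two Lyapunov functions.

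*Keywords:* Extremum seeking, Nash equilibrium, differential games, vanishing dither.

## 1. Introduction

Agents in markets, sensor networks and power grids often have to approach a Nash equilibrium (NE) while measuring only their own payoffs. Extremum seeking (ES) does this by adding a sinusoidal dither to each action. Krstić and Wang [2] analysed the single-agent loop by averaging and singular perturbations, and Frihauf, Krstić and Başar [3] treated games. With a constant dither amplitude, the actions oscillate forever.

Several single-agent designs let the amplitude decay. Tan et al. [4] and Bhattacharjee and Subbarao [5] obtain convergence to a small neighbourhood of the optimum when the decay is slow. Haring and Johansen [6] and Yilmaz, Diagne and Krstić [7] obtain exact convergence with other schemes, which have time-varying gains.

Wang, Chen and Ma [8] drive the amplitude by the filtered payoff and claim exact exponential convergence. Atta and Guay [9] refuted this claim by observing a manifold of equilibria. Zahedi et al. [1] extend the scheme to differential games, and their main result [1, Theorem 2] again asserts exact exponential convergence. Their Remark 3 acknowledges the manifold, but maintains the conclusion for slow decay or large initial amplitude.

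This paper determines what can be retained of that theorem. Its contributions are the following.

- Theorem 1 proves local exponential convergence to a rest point near the NE, with an error bound. It needs small parameters and one of two conditions on the initial amplitudes. Of the frequency conditions in [1], only distinctness is used.
- Theorem 2 shows that the limit cannot be replaced by the NE. For commensurate frequencies, as in [1], and for every tuning, only a null set of initial states converges exponentially to the NE.
- The proof of Theorem 1 uses no center manifold, third-order expansion, periodic solution, averaging theorem or Tikhonov theorem.

The tools are classical. The change of variables is the first-order transformation of averaging theory [10, §10.4]. A weighted sum of absolute values as a Lyapunov function is an idea from price adjustment theory, see for instance [11]. Theorem 2 combines the observation of [9] with Perron's stable manifold argument [12, Ch. 13].

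Section 2 describes the problem, Section 3 contains the proofs, and Section 4 gives two examples. Sections 5 and 6 discuss the results and conclude.

## 2. Preliminaries

Consider the game
$$\frac{dx}{dt}=f(x,u),\qquad J_i=j_i(x),\qquad i=1,\dots,N,$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^N$ and smooth $f,j_i$. The assumptions are those of [1].

**Assumption 1.** For each $u$, the only zero of $f(\cdot,u)$ is $l(u)$, and $l$ is smooth.

**Assumption 2.** For each constant $u$, the equilibrium $l(u)$ is locally exponentially stable.

Put $h_i=j_i\circ l$ and $G_i=\partial h_i/\partial u_i$.

**Assumption 3.** There is a point $u^*$ where $G(u^*)=0$ and $\Delta=DG(u^*)$ has negative diagonal entries.

**Assumption 4.** The matrix $\Delta$ is strictly diagonally dominant, by rows or by columns.

Player $i$ plays $u_i=v_i+a_i\sin(\omega_it+\phi_i)$, where
$$\frac{dv_i}{dt}=k_i(J_i-n_i)\sin(\omega_it+\phi_i),\qquad 
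\frac{da_i}{dt}=\omega_{li}\big(b_i(J_i-n_i)-a_i\big),\qquad 
\frac{dn_i}{dt}=\omega_{hi}(J_i-n_i).$$
The parameters are scaled as in [1, (7)–(8)], where our $v$ and $\omega$ are called $\hat u$ and $\bar\omega$:
$$\omega_i=\omega\Omega_i,\qquad k_i=\omega\delta K_i,\qquad \omega_{hi}=\omega\delta H_i,\qquad \omega_{li}=\omega\delta\epsilon L_i .$$
The numbers $\Omega_i,K_i,H_i,L_i>0$ and $b_i,\phi_i\in\mathbb R$ are fixed. We call them, together with the game, the *data*. The small parameters are $\epsilon,\delta,\omega>0$, and we write $\nu=\epsilon+\delta+\omega$.

Let $\tau=\omega t$, $s=\delta\tau$ and $\eta_i=\sin(\Omega_i\tau+\phi_i)$. A prime denotes $d/ds$, and products of vectors are entrywise. With $\xi=j(x)-n$ and $u=v+a\eta$, the closed loop is
$$\omega\delta\,x'=f(x,u),\qquad v'=K\eta\xi,\qquad a'=\epsilon L(b\xi-a),\qquad n'=H\xi. \tag{1}$$
Its state is $X=(x,v,a,n)$. Every point
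$$X_v=(l(v),\,v,\,0,\,h(v)),\qquad v\in\mathbb R^N,$$
is a rest point. Theorem 2 of [1] asserts that all solutions starting near $X^*=X_{u^*}$ converge exponentially to $X^*$. The neighbouring rest points already contradict this, as in [9].

**Norms.** Let $M$ be $\Delta$ with its off-diagonal entries replaced by their absolute values. It is Hurwitz by Gershgorin's theorem, and $e^{Mt}$ has nonnegative entries for $t\ge0$. Hence $w^\top=\int_0^\infty\mathbf 1^\top e^{Mt}dt$ is positive and satisfies $w^\top M=-\mathbf 1^\top$, that is,
$$w_k\Delta_{kk}+\sum_{i\ne k}w_i|\Delta_{ik}|=-1\qquad\text{for all }k. \tag{2}$$
On $\mathbb R^N$ we use $|z|=\sum_i w_i|z_i|$, and we put $z_i^-=\max(-z_i,0)$.

An exponentially stable equilibrium has a Hurwitz linearization [10, Ch. 4]. Thus, for $A=\partial_xf(l(u^*),u^*)$, there is $\Pi>0$ with $A^\top\Pi+\Pi A=-I$. On $\mathbb R^{n_x}$ we use $|y|=(y^\top\Pi y)^{1/2}$. The norm of $X$ is the sum of the norms of its four components.

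**Conventions.** In the proofs we translate so that $u^*=0$, $l(0)=0$ and $h(0)=0$, which gives $X^*=0$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They never depend on $\epsilon,\delta,\omega$ or the solution. Norms of smooth functions are locally Lipschitz, and inequalities for their derivatives hold almost everywhere.

## 3. Main Results

### 3.1. Averaging analysis

In this subsection the $\Omega_i$ are distinct, $r$ and $\nu$ are small, and we follow a solution of (1) from $s=0$ for as long as $|X|\le r$. Constants are independent of $r$ until it is fixed in Lemma 2.

Put
$$y=x-l(u),\qquad m_0=h(v)-n,\qquad Z_0=|y|+|a|+|m_0|.$$
Taylor's formula gives
$$\xi=\xi_0+O(|y|+|a|^2),\qquad \xi_0=m_0+Dh(v)(a\eta). \tag{3}$$
In particular, $v',a',n',m_0'$ are all $O(Z_0)$.

Since the frequencies are positive and distinct, $\eta_k$ and $\eta_i\eta_k-\frac12\mathbf 1_{i=k}$ have bounded primitives $\psi_k(\tau)$ and $\psi_{ik}(\tau)$. Define
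$$P_i=\sum_k\partial_kh_i(v)\,a_k\psi_k,\qquad Q_i=m_{0i}\psi_i+\sum_k\partial_kh_i(v)\,a_k\psi_{ik}.$$
Both are $O(Z_0)$. As $\tau'=1/\delta$, the chain rule gives
$$\delta P'=\xi_0-m_0+O(\delta Z_0),\qquad \delta Q'=\eta\xi_0-\tfrac12aG(v)+O(\delta Z_0). \tag{4}$$
We remove the oscillating terms from (1) by setting
$$\bar v=v-\delta KQ,\qquad \bar a=a-\epsilon\delta LbP,\qquad \bar n=n-\delta HP,$$
and we write
$$g=G(\bar v),\qquad m=h(\bar v)-\bar n,\qquad Z=|y|+|\bar a|+|m|,\qquad \rho=|y|+|\bar a|^2+\delta Z .$$
The corrections are $O(\delta Z_0)$, so $Z_0/2\le Z\le2Z_0$. Using also the invertibility of $\Delta$, we have
$$|X-X_v|\le CZ,\qquad c|X|\le |g|+Z\le C|X|. \tag{5}$$

**Lemma 1.** *In this setting,*
$$
\begin{aligned}
|g|'&\le-c|\bar ag|+Cr|\bar a^-|+C\rho, &&\text{(6a)}\\
|m|'&\le-c|m|+C|\bar ag|+C\rho, &&\text{(6b)}\\
\epsilon^{-1}|z|'&\le-c|z|+C|m|+C\rho\quad\text{for }z=\bar a\text{ and }z=\bar a^-, &&\text{(6c)}\\
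\omega\delta\,|y|'&\le-c|y|+C\omega Z. &&\text{(6d)}
\end{aligned}
$$

*Proof.* Equations (1), (3) and (4) give
$$\bar v'=\tfrac12K\bar ag+O(\rho),\qquad \epsilon^{-1}\bar a'=L(bm-\bar a)+O(\rho),\qquad \bar n'=Hm+O(\rho).$$
The middle equation gives (6c), one coordinate at a time. The other two give $m'=-Hm+O(|\bar ag|+\rho)$, and hence (6b).

Next, $g'=D\bar v'$ with $D=DG(\bar v)=\Delta+O(r)$. Therefore
$$|g|'\le\sum_k\tfrac12K_k|g_k|\Big(w_kD_{kk}\,\bar a_k+|\bar a_k|\sum_{i\ne k}w_i|D_{ik}|\Big)+C\rho .$$
Substituting $\bar a_k=|\bar a_k|-2\bar a_k^-$ and using (2) and $|g|\le Cr$ gives (6a).

Finally, $f(l(u)+y,u)=Ay+O(r|y|)$ and $\delta u'=O(Z)$. Thus $\omega\delta y'=Ay+O(r|y|+\omega Z)$, and (6d) follows from the choice of $\Pi$. ∎

We now use two Lyapunov functions. The first shows that the motion stops, and the second controls where it stops:
$$V=\kappa|m|+\frac{\kappa^2}{\epsilon}|\bar a|+\frac{\omega\delta}{\kappa}|y|,\qquad 
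U=|g|+\kappa|m|+\frac{\kappa^2}{\epsilon}|\bar a^-|+\frac{\omega\delta}{\kappa}|y| .$$
Only the negative part of the amplitude enters $U$, because a positive amplitude moves its player in the right direction. Let $\mu=\max(0,\min_i\bar a_i)$.

**Lemma 2.** *There are $\kappa,r>0$, depending only on the data, such that for small $\nu$, and as long as $|X|\le r$,*
$$V'\le-cZ, \tag{7}$$
$$U'\le-c\mu U+C(\nu+|\bar a|)|\bar a|, \tag{8}$$
$$|\bar a_i(s)-a_i(0)e^{-\epsilon L_is}|\le\epsilon\qquad\text{for all }i. \tag{9}$$

*Proof.* Let $\kappa\le1$. Add the inequalities (6) with the indicated weights, using $|\bar ag|+|\bar a|^2\le Cr|\bar a|$ for $V$. This gives
$$V'\le-(c\kappa^2-Cr)|\bar a|+B,\qquad U'\le-(c-C\kappa)|\bar ag|-(c\kappa^2-Cr)|\bar a^-|+C|\bar a|^2+B,$$
where
$$B=-(c\kappa-C\kappa^2)|m|-(c/\kappa-C)|y|+C(\delta+\omega/\kappa)Z .$$
Choose $\kappa$, and then $r$, so small that all the differences in parentheses are positive. For small $\nu$ we obtain (7) and
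$$U'\le-c(|\bar ag|+|m|+|y|)+C(\nu+|\bar a|)|\bar a| .$$
If $\mu>0$, then $\bar a^-=0$, $\mu|g|\le|\bar ag|$ and $\mu\le C$. So in all cases $\mu U\le C(|\bar ag|+|m|+|y|)$, which proves (8).

For (9), put $\zeta_i=a_i-\epsilon L_ib_in_i/H_i=a_i+O(\epsilon r)$. By (1),
$$\zeta_i'=-\epsilon L_ia_i=-\epsilon L_i\big(\zeta_i+O(\epsilon r)\big).$$
Hence $a_i(s)=a_i(0)e^{-\epsilon L_is}+O(\epsilon r)$. Also $\bar a-a=O(\epsilon r)$. These constants are independent of $r$, so (9) holds if $r$ was chosen small enough. ∎

### 3.2. Convergence analysis

For a given initial state, write
$$d_0=|X(0)-X^*|,\qquad \alpha=\min_ia_i(0),\qquad E=d_0+|a(0)|/\epsilon .$$

**Theorem 1.** *Let Assumptions 1–4 hold, let the $\Omega_i$ be distinct, and fix $R\ge1$. There are $r,\sigma,c,C>0$, depending only on the data and $R$, with the following property. Suppose that $\nu\le\sigma$, that $d_0\le\sigma$, and that one of these conditions holds:*

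*(i) $\alpha\ge-\sigma\epsilon$ and $\beta:=(\nu+|a(0)|)E\le\sigma$.*

*(ii) $L_1=\dots=L_N$ and $0<\max_ia_i(0)\le R\alpha$. In this case put $\beta:=\nu$.*

*Then the solution exists for all $t\ge0$ and stays within distance $r$ of $X^*$. Moreover, there is $u^\infty\in\mathbb R^N$ such that*
$$|X(t)-X_{u^\infty}|+|J(t)-h(u^\infty)|\le CE\,e^{-c\epsilon\delta\omega t}, \tag{10}$$
$$|u^\infty-u^*|\le C\big(e^{-c\alpha/\epsilon}+\beta\big). \tag{11}$$

*Proof.* Take $r$ from Lemma 2 and $\sigma<r$. Let $[0,S)$ be the maximal interval of $s$ on which $|X|<r$. The constants below do not depend on $\sigma$. Since $\bar a(0)=a(0)+O(\epsilon d_0)$, in both cases
$$V(0)\le CE,\qquad U(0)\le C\sigma .$$

*Step 1: bounding $U$.* In case (i), (7) gives $\int_0^S|\bar a|\le CE$, and (9) gives $|\bar a|\le|a(0)|+C\epsilon$. The last term of (8) therefore has integral at most $C\beta$, so
$$U(s)\le U(0)\exp\Big(-c\int_0^s\mu\Big)+C\beta. \tag{12}$$

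In case (ii), let $q(s)=\alpha e^{-\epsilon L_1s}$, and let $s_1\ge0$ be the first time at which $q\le2\epsilon$. Before $s_1$, (9) gives $q/2\le\bar a_i\le(R+1)q$. Thus (8) becomes
$$U'\le-cqU+C(\nu+q)q.$$
With these $c,C$, put $C_1=C/c$ and $C_2=(C+C_1L_1)/c$. Since $\epsilon\le\nu$, the function $Y=U-C_1q-C_2\nu$ satisfies $Y'\le-cqY$. Hence
$$U(s)\le U(0)\exp\Big(-c\int_0^sq\Big)+C(\nu+q(s))\qquad(s\le s_1). \tag{13}$$
From $s_1$ on, (9) gives $|\bar a|\le C\epsilon$. If $s_1<S$, it follows that $V(s_1)\le C$, and then $\int_{s_1}^S|\bar a|\le C$ by (7). Now (8) gives
$$U(s)\le U(s_1)+C\nu\qquad(s\ge s_1). \tag{14}$$

*Step 2: confinement.* In both cases, Step 1 gives $U\le C\sigma$ on $[0,S)$. Also $|\bar a|\le C\sigma$ by (9), and $|y|\le|y(0)|+C\omega\le C\sigma$ by (6d). So (5) gives $|X|\le C\sigma\le r/2$ for small $\sigma$. Therefore $S=\infty$.

*Step 3: convergence.* Since $\epsilon V\le CZ$, (7) gives $V(s)\le CEe^{-c\epsilon s}$. For small $\omega$, (6d) gives $\omega\delta|y|'\le-c|y|+CV$. As $\omega\delta\epsilon$ is small, $|y|$ obeys the same kind of exponential bound as $V$, and hence so does $Z$. Moreover,
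$$\int_s^\infty|v'|\le C\int_s^\infty Z\le CV(s).$$
Thus $v$ has a limit $u^\infty$, and $|v(s)-u^\infty|\le CV(s)$. Together with (5) and the smoothness of $j$, this proves (10).

*Step 4: locating the limit.* Since $Z\to0$, (5) gives $|u^\infty|\le C\limsup_{s\to\infty}U$. In case (i), (9) and $\mu\ge0$ imply
$$\int_0^{1/\epsilon}\mu\ge e^{-\max_iL_i}\,\frac{\alpha}{\epsilon}-1,$$
so (11) follows from (12). In case (ii), $\int_0^{s_1}q\ge(\alpha/\epsilon-2)/L_1$ and $q(s_1)\le2\epsilon$, so (11) follows from (13) and (14). ∎

**Remark 1.** Condition (i) holds on a full ball about $X^*$ whose radius is proportional to $\epsilon$. On that ball, [1, Theorem 2] becomes true once $u^*$ is replaced by $u^\infty$ in its conclusion. Applying (10) at times $0$ and $t$ also gives $|X(t)-X^*|\le Cd_0/\epsilon$, so $X^*$ is Lyapunov stable.

**Remark 2.** Any accuracy is attainable with arbitrary $L_i$. Choose $a_i(0)=c^{-1}\epsilon\log(1/\nu)$, with $c$ from (11), and start $(x,v,n)$ within $\sigma/2$ of its value at $X^*$. For small $\nu$, condition (i) holds and
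$$|u^\infty-u^*|=O\big(\nu\log^2(1/\nu)\big).$$
Under condition (ii), the amplitudes can be held fixed, and the error is $O(\nu)$ as $\nu\to0$. Neither case imposes an ordering on $\epsilon,\delta,\omega$.

### 3.3. Exact convergence analysis

**Theorem 2.** *Let Assumption 1 hold, fix $u^*$, and let all ratios $\Omega_i/\Omega_k$ be rational. For any $\epsilon,\delta,\omega>0$, the initial states whose solutions converge exponentially to $X^*$ form a set of Lebesgue measure zero.*

*Proof.* System (1) is periodic in time. Its period map $F$ is a smooth diffeomorphism between open sets, and it fixes every $X_v$. Hence $T=DF(0)$ has eigenvalue $1$. Split the state space as $W_1\oplus W_2$, according to the eigenvalues of modulus $<1$ and $\ge1$. Then $W_2\ne\{0\}$. Let $T_1,T_2$ be the restrictions of $T$, and let $\pi_1,\pi_2$ be the projections.

Fix a rational $\lambda<1$ larger than the spectral radius of $T_1$. For a small $\theta=\theta(\lambda)>0$, put
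$$\Sigma_\lambda=\{X:\ |F^k(X)|\le\theta\lambda^k\text{ for all }k\ge0\}.$$
The difference $z_k$ of two orbits starting in $\Sigma_\lambda$ satisfies $z_{k+1}=Tz_k+p_k$ with $|p_k|\le C\theta|z_k|$. Also $\|z\|=\sup_k\lambda^{-k}|z_k|$ is finite. The powers of $T_2^{-1}$ grow at most polynomially, so solving forward in $W_1$ and backward in $W_2$ gives
$$z_k=T_1^k\pi_1z_0+\sum_{0\le i<k}T_1^{k-1-i}\pi_1p_i-\sum_{i\ge k}T_2^{k-1-i}\pi_2p_i .$$
Thus $\|z\|\le C_\lambda(|\pi_1z_0|+\theta\|z\|)$. In this proof only, constants may depend on the fixed tuning. For small $\theta$ we obtain $|z_0|\le2C_\lambda|\pi_1z_0|$. So $\Sigma_\lambda$ is a Lipschitz graph over a subset of the proper subspace $W_1$, and it is a null set.

Every orbit converging exponentially to $0$ eventually enters some $\Sigma_\lambda$. Its initial state therefore lies in the countable union of the null sets $F^{-k}(\Sigma_\lambda)$. ∎

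In particular, for commensurate frequencies, $u^\infty\ne u^*$ for almost every initial state covered by Theorem 1. Neither small $\epsilon$ nor large initial amplitude restores the conclusion of [1] on an open set.

## 4. Examples

**Example 1.** The duopoly in [1, §4] has steady-state payoffs
$$h_1=-u_1^2+\tfrac32u_1u_2-\tfrac5{32}u_1,\qquad h_2=-u_2^3+3u_1u_2 .$$
At $u^*=(25/64,\,5/8)$,
$$\Delta=\begin{pmatrix}-2&3/2\\3&-15/4\end{pmatrix},$$
and $w=(9/4,\,7/6)$ satisfies (2). The plant satisfies Assumptions 1 and 2 near $u^*$, which is all that our proofs use. Theorem 1 thus applies for small parameters. Theorem 2 applies even to the tuning simulated in [1], whose frequencies are $2$ and $3$.

**Example 2.** The equality of the $L_i$ cannot be dropped from condition (ii). Take
$$f(x,u)=u-x,\qquad j_1=-x_1^2+x_2^4,\qquad j_2=-x_2^2,$$
so that $u^*=0$ and $\Delta=-2I$. Let $\eta=(\cos4\tau,\sin\tau)$, $K=H=(1,1)$, $L=(8,1)$ and $b=0$. Start from $x=v=n=0$ and $a=(\alpha,\alpha)$, with $\alpha>\epsilon$. Then $a_1=\alpha e^{-8\epsilon s}$ and $a_2=\alpha e^{-\epsilon s}$.

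Let $\omega\to0$ and then $\delta\to0$. By the finite-interval Tikhonov and averaging theorems [10, Theorems 11.1 and 10.4], $v$ converges uniformly on bounded intervals of $s$ to the solution obtained by setting $x=u$ and averaging in $\tau$. The mean of $\sin^4\tau\cos4\tau$ is $1/16$, so this solution has $v_2=0$ and
$$v_1'=-a_1v_1+a_2^4/16 .$$
Choose $s_0$ with $a_1(s_0)=\epsilon$. Then $\int_{s_0}^\infty a_1=1/8$ and $v_1\ge0$, so
$$\lim_{s\to\infty}v_1(s)\ge\frac{e^{-1/8}}{16}\int_{s_0}^\infty a_2^4=\frac{e^{-1/8}\,\alpha^{7/2}}{64\sqrt\epsilon}.$$
For any fixed $\alpha>0$, there are therefore arbitrarily small parameters for which the solution of (1) leaves any prescribed bounded set.

## 5. Discussion

The argument in [1] treats the amplitude as a positive constant when it concludes that the averaged action dynamics are exponentially stable. Their contraction rate is proportional to the amplitude, which has a finite integral. Only a finite amount of contraction is available, and the term $e^{-c\alpha/\epsilon}$ in (11) reflects this.

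The same finiteness shortens the present proof. Every remainder is bounded by a multiple of $Z$, which vanishes on the rest manifold and is integrable by (7). There is then no need to locate an averaged equilibrium or a periodic orbit. The weighted norm in (2) handles unequal and time-varying amplitudes at once.

The results are local, and we do not claim that the size of $\beta$ or the range in condition (i) is optimal.

## 6. Conclusion

The exact convergence asserted in [1, Theorem 2] is false. Under the same assumptions on the game, with small parameters, distinct frequencies and the initial conditions of Theorem 1, the scheme does remove steady-state oscillation at an exponential rate. Its limit can be placed arbitrarily close to the NE by the choice of parameters and initial amplitudes.

## References

[1] Z. Zahedi, A. Khayatian, M. M. Arefi, S. Yin, Seeking Nash equilibrium in non-cooperative differential games, Journal of Vibration and Control, doi:10.1177/10775463221122120; arXiv:2003.01098.

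[2] M. Krstić, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, Automatica 36 (2000) 595–601.

[3] P. Frihauf, M. Krstić, T. Başar, Nash equilibrium seeking in noncooperative games, IEEE Transactions on Automatic Control 57 (2012) 1192–1207.

[4] Y. Tan, D. Nešić, I. M. Y. Mareels, A. Astolfi, On global extremum seeking in the presence of local extrema, Automatica 45 (2009) 245–251.

[5] D. Bhattacharjee, K. Subbarao, Extremum seeking control with attenuated steady-state oscillations, arXiv:2011.02518.

[6] M. Haring, T. A. Johansen, Asymptotic stability of perturbation-based extremum-seeking control for nonlinear plants, IEEE Transactions on Automatic Control 62 (2017) 2302–2317.

[7] C. T. Yilmaz, M. Diagne, M. Krstić, Exponential and prescribed-time extremum seeking with unbiased convergence, arXiv:2401.00300.

[8] L. Wang, S. Chen, K. Ma, On stability and application of extremum seeking control without steady-state oscillation, Automatica 68 (2016) 18–26.

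[9] K. T. Atta, M. Guay, Comment on "On stability and application of extremum seeking control without steady-state oscillation", Automatica 103 (2019) 580–581.

[10] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

[11] L. W. McKenzie, Stability of equilibrium and the value of positive excess demand, Econometrica 28 (1960) 606–617.

[12] E. A. Coddington, N. Levinson, Theory of Ordinary Differential Equations, McGraw-Hill, 1955.
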